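# Undoing Sketch Expansions in Any Order: The Price of Fine Granularity

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Geometric Sketch estimates stream frequencies in a memory that grows by as little as one counter at a time. It can undo an expansion exactly, but only the most recent one. We ask what it costs to undo an arbitrary one.**

For linear sketches, the answer depends on the granularity. Suppose that each expansion makes up at least a $\gamma$ fraction of the borrowed memory. We present the *Scattered Sketch*, which undoes expansions exactly in any order and increases collision probabilities by a factor of $O(\log(2/\gamma))$. We prove a matching lower bound when the key universe is large and the permanent memory is at most a constant times one expansion. For $T$ regularly spaced single-counter expansions, the optimal mean squared error under unit Gaussian noise per step is $(1/\pi^2+o(1))\ln^2T$, compared with $O(\log T)$ for newest-first undo. This lower bound allows any query algorithm. For Count-Min style overestimation we obtain $\Theta(\log^2T)$, provided that queries use linear forms with bounded weights. Finally, the logarithmic penalty disappears if undo need not be exact and new counters may copy old ones.

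***Index Terms*—Sketches, Adaptivity, Stream Processing, Lower Bounds**

## I. Introduction

Frequency sketches such as Count-Min Sketch (CMS) [2] and Count Sketch [3] summarize a stream in a small array of counters. A sketch that shares a machine with other tasks can become more accurate by borrowing idle memory, provided that it returns the memory on demand.

The Geometric Sketch (GS) [1] supports this at the granularity of a single counter. Its *Expand* operation appends zeroed counters, and its *UndoExpand* operation removes the newest ones. The undo is exact: the sketch ends in the state it would have reached without the expansion [1, Theorem 2].

However, memory borrowed from several lenders need not be recalled newest first. GS can respond by undoing its newest expansion and moving counters into the vacated space. This does not cancel the loan that was recalled, and it requires reading the recalled memory, which is impossible if the lender reclaims it without notice.

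In this paper, we ask whether a sketch as accurate as GS can undo *any* of its expansions. We call a sketch *traceless* if its undo is exact, or if its counters start at zero and never read one another. Its *overhead* is $\rho$ if an update that was seen by $s$ surviving borrowed counters pollutes another key's estimate with probability at most $\rho/s$. Let every expansion make up at least a $\gamma$ fraction of the borrowed memory. Our results for linear sketches are as follows.

| Sketch | Order of release | Traceless | Overhead |
|---|---|---|---|
| GS [1] | newest first | yes | at most $4$ |
| Scattered Sketch (Theorem 1) | any | yes | $O(\log(2/\gamma))$ |
| Lower bound (Corollary 2.1) | any | yes | $\Omega(\log(1/\gamma))$ |
| Bracket Sketch (Theorem 5) | any | no | at most $6$ |

The lower bound assumes a large key universe and a permanent memory comparable to one expansion. The Bracket Sketch needs at least two counters per expansion.

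Thus, at fine granularity, a linear sketch can have any two of arbitrary release order, tracelessness, and constant overhead, but not all three. With coarse growth, such as doubling, all three are available. For regularly spaced expansions, we also determine the optimal mean squared error, including its leading constant.

## II. Related Work

### A. Resizable Sketches

Dynamic Count-Min Sketch (DCMS) [4] grows by stacking entire sketches and does not release memory. Besides UndoExpand, GS offers *Compress*, which frees old counters by adding them to their children. This preserves query answers rather than cancelling an expansion. Sublime [5] expands and contracts with the total key count, and proves a space lower bound for streams of unknown length. ReSketch [6] supports arbitrary widths by redistributing per-bucket quantile summaries. To our knowledge, no earlier work provides exact undo in arbitrary order or bounds its cost.

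### B. Erasures and Thresholds

Priority encoding transmission [7] lets a receiver decode more of a message as more packets survive, by dividing each packet among priority levels. The Scattered Sketch divides its counters among tree levels in the same spirit. The Bracket Sketch combines the random thresholds of consistent hashing [8], which ReSketch also uses, with the lower and upper rank bounds of Greenwald and Khanna [9].

### C. Lower Bounds and Factorizations

Gaussian noise is a standard hard input for point queries [10], and lower bounds for one-sided sketches of fixed size appear in [11]. Our test vectors come from the classical use of the Hilbert matrix to study triangular truncation [12]. The proof is analogous to the singular value bounds for private linear queries [13], [14]. In particular, $\ln^2T/\pi^2$ is the known error growth of the best factorization mechanism for continual counting [14], and Theorem 4 uses the square-root factorization from that literature [15]. Bulanek et al. [16] use matrix factorizations to design turnstile algorithms based on Count Sketch. Our contribution here is to show that releasing old memory forces this structure on every traceless linear sketch, even one that answers only point queries.

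## III. Preliminaries

### A. Loans and Linear Sketches

Keys belong to $\{1,\dots,n\}$. A sketch owns $W$ permanent counters and supports four operations:

- $\texttt{update}(j,v)$ adds the real value $v$ to the frequency $f(j)$.
- $\texttt{Expand}(a,b)$ grants a *loan* named $a$, consisting of $b$ counters.
- $\texttt{Release}(a)$ takes back the counters of loan $a$.
- $\texttt{query}(k)$ returns an estimate $\hat f(k)$.

Operations carry timestamps and are chosen independently of the sketch's random seed. We measure memory in counters. The *skeleton* is the sequence of operations with the update values omitted.

A sketch is *linear* if the counters after each operation are a linear function of the previous counters and the update value, if any. This function may depend on the seed and the skeleton so far. A query may be any measurable function of the counters, the seed, and the skeleton.

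We consider two ways of leaving no trace:

- A sketch is *exact* if, after $\texttt{Release}(a)$, its counters are those it would hold, with the same seed, had loan $a$ never been granted.
- A sketch is *passive* if counters start at zero, change only by adding multiples of update values, and are simply discarded on release.

A sketch is *traceless* if it is exact or passive.

A loan $a$ of size $b$ may come with a *granularity* $\gamma_a\in(0,1]$. This is a promise that at most $K_a=b/\gamma_a$ borrowed counters are outstanding just after it is granted. We write $\gamma=\min_a\gamma_a$.

### B. Overhead

Fix a query for $k$ and an earlier update $e$. A loan is a *witness* of $e$ if it is outstanding from before $e$ until the query. Let $s(e)$ be the total size of the witnesses.

A *counting estimate* is the sum of the values of a set of updates that contains all updates to $k$. The set must be determined by $k$, the seed, and the skeleton. The estimate has *overhead* $\rho$ if each update $e$ to another key, with $s(e)\ge1$, belongs to the set with probability at most $\rho/s(e)$. For nonnegative values, it follows that

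$$\hat f(k)\ge f(k),\qquad \mathbb E[\hat f(k)-f(k)]\le\sum_e v_e\min\{1,\rho/s(e)\}.\tag{1}$$

As in CMS, the minimum of $D$ independent copies has error above three times this bound with probability at most $3^{-D}$. We therefore analyze one copy.

### C. Geometric Sketch

Consider one row of GS with one root, branching factor 2, and no compression. Counters fill a binary tree level by level. An update increments the deepest counter on its key's hashed path, and a query sums the counters on that path.

With $s$ borrowed counters, the number $h$ of complete levels below the root satisfies $2^{h+2}-2>s$. Two keys share their level-$h$ node with probability $2^{-h}<4/s$. Since its undo is exact, GS has overhead 4 when loans are released newest first.

The *fine strategy* of [1] adds one counter per $u$ units of update value. After $T$ such steps, (1) gives GS an expected error of $O(u\log T)$.

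## IV. Scattered Sketch

### A. Overview

In GS, a child counter is useful because of the counters allocated before it. The Scattered Sketch removes this dependence. Each loan places its counters in the tree without regard to the other loans. A query starts from the stream total and subtracts mass that is known to belong to other keys.

### B. Internals

A pairwise independent hash function maps each key to a uniformly random path in the infinite binary tree. The root is at level 0 and holds the only permanent counter. Every counter is attached to a node. It holds the total value of the updates, since its creation, whose paths pass through that node.

*1) Expand:* For a loan $a$ of size $b$, let

$$\ell_0=\max\{0,\lfloor\log_2b\rfloor-2\},\qquad \ell_1=\lfloor\log_2K_a\rfloor+1.$$

Attach one zeroed counter to each node of levels $1,\dots,\ell_0$. This uses at most $b/2$ counters. Each remaining counter starts at zero, independently chooses a uniform level in $\{\ell_0+1,\dots,\ell_1\}$, and then chooses a uniform node in that level. These choices use a part of the seed reserved for the name $a$.

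*2) Release:* Discard the counters of the loan.

*3) Query:* Start from the root counter. At each level, consider the sibling of the node on the path of $k$. If that sibling has counters, subtract its oldest one.

### C. Operations and Time Complexity

In the form above, memory can be reclaimed unread, but an update may write many counters. If a loan may be read before it is released, there is a faster representation.

For each occupied node, store the values of its oldest and youngest counters and a linked list of the differences between consecutive counters. Keep the occupied nodes in a hash table. An update changes two values per level, and a query reads one. Adding or removing a counter changes $O(1)$ values.

This takes $O(1)$ words per counter. Updates and queries take expected time $O(1+\log\max_aK_a)$, which is logarithmic, as in GS.

### D. Analysis

**Theorem 1.** *The Scattered Sketch is linear, exact, and passive, for releases in any order. It returns a counting estimate with overhead $9\Lambda$, where $\Lambda=4+\log_2(1/\gamma)$.*

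*Proof.* The value of a counter depends only on its own node and the updates since its creation. Its node does not depend on other loans. This gives the first statement.

The siblings of the path of $k$ root disjoint subtrees, none of which contains that path. Hence a query subtracts each update at most once and never subtracts an update to $k$. The result is a counting estimate.

Fix an update $e$ to a key $j\ne k$, and put $s=s(e)\ge1$ and $h=\lfloor\log_2s\rfloor$. The paths of $j$ and $k$ first differ at level $\ell$ with probability $2^{-\ell}$. In that case, $e$ is subtracted whenever a witness has a counter at the level-$\ell$ node of $j$. Indeed, the oldest counter at that node then also predates $e$.

The witnesses with $K_a<s/2$ have total size less than $s/2$, because all of them were outstanding when the youngest of them was granted. Call the other witnesses *large*. They have total size more than $s/2$, and each has $\ell_1\ge h$.

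Fix a node at level $\ell$, where $1\le\ell\le h$. If a large witness has $\ell_0\ge\ell$, it occupies this node. Otherwise, the large witnesses have at least $s/4$ randomly placed counters, each of which can choose level $\ell$. Since $\ell_1-\ell_0\le\Lambda$, each chooses the node with probability at least $2^{-\ell}/\Lambda$. In both cases, the node has no witness counter with probability at most $\exp(-s2^{-\ell}/(4\Lambda))$.

The placements are independent of the paths. So the probability that $e$ is not subtracted is at most

$$2^{-h}+\sum_{\ell\ge1}2^{-\ell}e^{-s2^{-\ell}/(4\Lambda)}\le\frac2s+2\int_0^\infty e^{-sz/(4\Lambda)}\,dz=\frac{2+8\Lambda}{s}\le\frac{9\Lambda}{s}.\qquad\square$$

**Corollary 1.1.** *If every loan is a fixed fraction of the borrowed memory, as in the exponential strategy of DCMS, the overhead is constant. Under the fine strategy, taking $\gamma_t=1/t$ for the $t$-th loan gives expected error $O(u\log^2T)$ after $T\ge2$ steps, without knowing $T$ in advance.*

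## V. Lower Bound

### A. Test Runs

Fix a loan size $b$ and a number of time slots $T$. For $0\le i<T$, the run $R(i)$ is as follows.

1. Each slot $t=1,\dots,T$ begins with $\texttt{Expand}(t,b)$. Every key $j$ then receives one update, of value $x(t,j)$.
2. After slot $T$, the loans $1,\dots,i$ are released, oldest first.
3. A key $k$ is queried.

These runs have granularity $1/T$, and an update in slot $t>i$ has $s(e)=b(t-i)$. For an exact sketch with $b=1$, the run $R(i)$ is the fine strategy started at slot $i+1$.

We use two inputs. Both have $x(t,j)=0$ for $t\le i$. For $t>i$ they are defined as follows.

- **Noise test.** The values $x(t,j)$ with $j\ne k$ are independent $N(0,1/n)$ variables. The values $x(t,k)$ are arbitrary fixed numbers. Let $\mathrm{MSE}(T)$ be the supremum of $\mathbb E(\hat f(k)-f(k))^2$ over $i$, $k$, and these numbers.
- **Uniform test.** Every value is $u/n$, where $u>0$.

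Let $H_T=\sum_{r=1}^T1/r$. A counting estimate with overhead $\rho$ satisfies

$$\mathrm{MSE}(T)\le\rho H_T/b,\tag{2}$$

and its expected error in the uniform test is at most $u\rho H_T/b$.

A query algorithm is *$\Delta$-bounded* if it returns a linear combination of the counters that gives every update a weight in $[0,\Delta]$, and every update to $k$ a weight of at least 1. It may select the combination after inspecting the counters. The queries of CMS, DCMS, GS, and the Scattered Sketch are 1-bounded, including their minimum over rows.

**Theorem 2.** *Consider a traceless linear sketch that supports the runs $R(i)$. Assume that $n\ge bT$ and $W\le Cb$ for a constant $C$, and let $T\to\infty$.*

*(a) For every query algorithm,*
$$\mathrm{MSE}(T)\ge(1-o(1))\frac{\ln^2T}{\pi^2b}.$$

*(b) Let $\Delta$ be fixed. Suppose that a $\Delta$-bounded query algorithm has error at most $u\mathcal E$ in the uniform test with probability at least $1/2$, for every $i$ and $k$. Then*
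$$\mathcal E\ge(1-o(1))\frac{\ln^2T}{2\pi^2\Delta b}.$$

Combining part (a) with (2) shows that Theorem 1 is optimal up to a constant factor.

**Corollary 2.1.** *Under the assumptions of Theorem 2, every counting estimate has overhead at least $(1-o(1))\ln(1/\gamma)/\pi^2$, where $\gamma=1/T$.*

### B. A Dimension Inequality

The idea is that one set of counters must serve all the runs. Tracelessness lets us regard the estimate for $R(i)$ as a linear form that vanishes up to slot $i$ and jumps to 1 afterwards. Providing such a jump at every $i$ is expensive.

Fix the seed. The skeleton of $R(i)$ does not depend on $x$, so each counter is a linear form in an arbitrary array $x\in\mathbb R^{T\times n}$. Let $U_i\subseteq\mathbb R^{T\times n}$ be the span of the coefficient arrays of the counters left at the end of $R(i)$. Define

$$N(i,k)=\inf\Big\{\sum_{t>i}\sum_jg(t,j)^2:\ g\in U_i,\ \ g(t,k)\ge1\text{ for all }t>i\Big\}.$$

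If there is no such $g$, put $N(i,k)=\infty$.

**Lemma 3.** *Let $1\le q\le T$ be an integer and $M=\lfloor T/q\rfloor$. For every traceless linear sketch and every seed,*

$$\sum_{a=0}^{M-1}\sum_{k=1}^n\frac{\ln^2(M-a)}{N(qa,k)}\le\frac{\pi^2(bT+WM)}{q}.$$

*Proof.* All runs agree until the releases begin, and $R(0)$ has no releases. Therefore $U_i\subseteq U_0$ and $\dim U_0\le W+bT$.

For $g\in U_i$, write $g=g^-+g^+$, where $g^-$ is supported on $t\le i$ and $g^+$ on $t>i$. We claim that $U_i^-=\{g^-:g\in U_i\}$ has dimension at most $W$.

- If the sketch is passive, the remaining borrowed counters have zero coefficients on $t\le i$. Only the permanent counters contribute.
- If the sketch is exact, its final counters equal those of the history without loans $1,\dots,i$. That history has only $W$ counters at the end of slot $i$. The final counters depend on the first $i$ slots only through these $W$ values.

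Set

$$V=U_0+\sum_{a=1}^{M-1}U_{qa}^-.$$

Then $\dim V\le bT+WM$, and $g^+\in V$ for every $g\in U_{qa}$ with $0\le a<M$. Let $P$ be the orthogonal projection onto $V$.

For $0\le c<M$, let block $c$ consist of the slots $qc+1,\dots,qc+q$. Define test arrays by

$$y_{a,k}(t,j)=\frac{1}{\sqrt q\,(c-a+1/2)}\quad\text{if $j=k$ and $t$ is in block $c$},$$

and by $y_{a,k}(t,j)=0$ otherwise.

The numbers $1/(r+1/2)$, for $r\in\mathbb Z$, are the Fourier coefficients of $\theta\mapsto\mathrm i\pi e^{-\mathrm i\theta/2}$ on $(0,2\pi)$. This function has modulus $\pi$. By Parseval's identity, the matrix with entries $1/(c-a+1/2)$ has operator norm at most $\pi$. Summing an array over each block and dividing by $\sqrt q$ does not increase its norm. Hence every array $z$ satisfies

$$\sum_{a,k}\langle y_{a,k},z\rangle^2\le\pi^2\|z\|^2.$$

Summing over an orthonormal basis of $V$ gives

$$\sum_{a,k}\|Py_{a,k}\|^2\le\pi^2(bT+WM).\tag{3}$$

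Now let $g$ be admissible in the definition of $N(qa,k)$. The array $g^+$ vanishes on all blocks $c<a$, which are the blocks where $y_{a,k}$ is negative. Thus

$$\langle g^+,y_{a,k}\rangle\ge\sqrt q\sum_{r=0}^{M-a-1}\frac1{r+1/2}\ge\sqrt q\,\ln(M-a).$$

Since $g^+\in V$, the left side is at most $\|g^+\|\,\|Py_{a,k}\|$. It follows that $\|Py_{a,k}\|^2\ge q\ln^2(M-a)/N(qa,k)$. Substituting into (3) proves the lemma. $\square$

### C. Proof of Theorem 2

Take $q=\lceil\ln T\rceil$, with $T$ large enough that $M\ge3$. Suppose that

$$\mathbb E[1/N(i,k)]\ge1/Z\quad\text{for all $i$ and $k$},$$

where the expectation is over the seed. By the Cauchy–Schwarz inequality and $\ln M!\ge M(\ln M-1)$, we have $\sum_{m=1}^M\ln^2m\ge M(\ln M-1)^2$. Taking expectations in Lemma 3 therefore gives

$$\frac Zn\ge\frac{qM(\ln M-1)^2}{\pi^2(bT+WM)}=(1-o(1))\frac{\ln^2T}{\pi^2b}.\tag{4}$$

The last step uses $qM\sim T$, $\ln M\sim\ln T$, and $W\le Cb$. It remains to find $Z$ in each case.

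*Part (a).* Let $\mathcal E=\mathrm{MSE}(T)$, which we may assume is finite. Fix $i$ and $k$, and draw the values $x(t,k)$ for $t>i$ independently from $N(0,\tau^2)$.

For a fixed seed, the counters and $f(k)$ are jointly Gaussian with mean zero. The best estimator of $f(k)$ is then linear in the counters, so its mean squared error is

$$r_\tau=\min_{g\in U_i}\Big[\tau^2\sum_{t>i}(g(t,k)-1)^2+\frac1n\sum_{t>i}\sum_{j\ne k}g(t,j)^2\Big].$$

The sketch's guarantee holds for every choice of the values $x(t,k)$. Hence $\mathbb E\,r_\tau\le\mathcal E$. As $\tau\to\infty$, the quantity $r_\tau$ increases to a limit $r$, and monotone convergence gives $\mathbb E\,r\le\mathcal E$.

When $r$ is finite, the parts $g^+$ of the minimizers stay bounded. They lie in the closed subspace $\{g^+:g\in U_i\}$, so they have a limit point there. This point satisfies $g(t,k)=1$ for all $t>i$, and the sum of squares of its other entries is at most $nr$. Thus $N(i,k)\le T+nr$.

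By Jensen's inequality, we may take $Z=T+n\mathcal E$. Since $T/n\le1/b$, inequality (4) proves part (a).

*Part (b).* Let $g\in U_i$ be the linear form selected by the query. It is admissible for $N(i,k)$. In the uniform test,

$$\sum_{t>i}\sum_jg(t,j)=\frac nu\hat f(k),\qquad f(k)\le\frac{uT}n.$$

If the error is at most $u\mathcal E$, the bound $g^2\le\Delta g$ gives $N(i,k)\le\Delta(T+n\mathcal E)$. This happens with probability at least $1/2$, so we may take $Z=2\Delta(T+n\mathcal E)$. Inequality (4) proves part (b). $\square$

## VI. Optimizations and Extensions

### A. Attaining the Leading Constant

The constant in Theorem 2(a) cannot be improved. The following sketch is tuned to the runs $R(i)$, and we claim no accuracy for it on other histories.

**Theorem 4.** *There is a linear sketch with $W=0$, exact and passive for releases in any order, such that*

$$\mathrm{MSE}(T)\le\frac1b\Big(1+\frac{1+\ln T}{\pi}\Big)^2.$$

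*Proof.* First let $b=1$. Put $\alpha_p=\binom{2p}{p}4^{-p}$. These are the coefficients of $(1-z)^{-1/2}$, so $\sum_{p=0}^r\alpha_p\alpha_{r-p}=1$ for all $r\ge0$. They also satisfy $\alpha_p^2\le1/(\pi p)$ for $p\ge1$.

Each loan has its own independent family of pairwise independent random signs. A loan granted in slot $a$, with signs $\sigma_a(j)$, maintains

$$c_a=\sum_{t\ge a}\alpha_{t-a}\sum_j\sigma_a(j)x(t,j).$$

This counter does not depend on the other loans, so the sketch is exact and passive. At the end of $R(i)$, return

$$\hat f(k)=\sum_{a=i+1}^T\alpha_{a-i-1}\sigma_a(k)c_a.$$

For $t>i$, the coefficient of $x(t,j)$ in this estimate is

$$\sum_{a=i+1}^t\alpha_{a-i-1}\alpha_{t-a}\sigma_a(k)\sigma_a(j).$$

It equals 1 when $j=k$. When $j\ne k$, it has mean zero and second moment $\sum_{a=i+1}^t\alpha_{a-i-1}^2\alpha_{t-a}^2$. Summing over $t$ and $j$, with variance $1/n$ per value, gives

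$$\mathrm{MSE}(T)\le\Big(\sum_{p=0}^{T-1}\alpha_p^2\Big)^2\le\Big(1+\frac{1+\ln T}\pi\Big)^2.$$

For general $b$, average $b$ independent copies. $\square$

### B. Dropping Tracelessness

The logarithmic penalty is not caused by the loss of arbitrary counters alone. The *Bracket Sketch* avoids it by initializing new counters from their neighbors.

Keys receive pairwise independent uniform hashes $U(j)\in(0,1)$. A loan of size $b\ge2$ holds $\lfloor b/2\rfloor$ *cells*. Each cell has an independent uniform threshold $\theta\in(0,1)$ and two counters, $\mathrm{lo}$ and $\mathrm{hi}$. Cells are ordered by threshold. There are also two sentinel cells. The one at 0 has both values zero, and the one at 1 has both values equal to the stream total. Together they need one permanent counter.

*1) Update:* Add $v$ to both counters of every cell with $\theta>U(j)$. This may write to every cell.

*2) Expand:* Insert the new cells one at a time. Each copies $\mathrm{lo}$ from its left neighbor and $\mathrm{hi}$ from its right neighbor.

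*3) Release:* Discard the cells of the loan without reading them.

*4) Query:* Return $\mathrm{hi}$ of the first cell to the right of $U(k)$, minus $\mathrm{lo}$ of the first cell to its left.

**Theorem 5.** *If every loan has at least two counters, the Bracket Sketch returns a counting estimate with overhead 6, for releases in any order.*

*Proof.* Ties have probability zero, and we ignore them. Fix an update $e$ to a key $j$. Let $\theta_-<U(j)<\theta_+$ be the nearest thresholds among the sentinels and the cells of the witnesses of $e$.

From $e$ until the query, every counter includes $e$ at most once, and every cell satisfies the following:

- $\mathrm{hi}$ includes $e$ if $\theta>U(j)$, and excludes it if $\theta\le\theta_-$.
- $\mathrm{lo}$ excludes $e$ if $\theta<U(j)$, and includes it if $\theta\ge\theta_+$.

This holds just after $e$, and later updates and releases preserve it. Consider a new cell with threshold $\theta$. If $\theta>U(j)$, its right neighbor is also above $U(j)$. If $\theta<\theta_-$, its right neighbor is at or below $\theta_-$, because the cell at $\theta_-$ is still present. Copying $\mathrm{hi}$ therefore preserves the first property. The second is symmetric.

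Now consider the query. If the left cell's $\mathrm{lo}$ includes $e$, then that cell lies above $U(j)$, and so the right cell's $\mathrm{hi}$ includes $e$ too. Hence $e$ has weight 0 or 1. If $j=k$, the two properties give it weight 1.

If $U(k)<\theta_-$, the right cell is at or below $\theta_-$, and the weight is 0. If $U(k)>\theta_+$, the left cell is at or above $\theta_+$, and the weight is again 0.

Thus an update to $j\ne k$ is counted only if no witness threshold separates $U(j)$ from $U(k)$. The witnesses have $w\ge s(e)/3$ cells. Two specified points among $w+2$ independent uniform points are adjacent with probability $2/(w+2)\le6/s(e)$. $\square$

## VII. Conclusions

We have determined, up to a constant factor, the cost of extending the exact undo of GS from the newest expansion to an arbitrary one. For linear sketches with a large key universe and small permanent memory, the overhead is $\Theta(\log(2/\gamma))$. It is constant for coarse expansions and logarithmic for single-counter ones. For regularly spaced expansions, the optimal error in the noise test is $(1+o(1))\ln^2T/(\pi^2b)$. Giving up tracelessness restores constant overhead, even when memory is reclaimed unread.

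Our lower bounds do not cover nonlinear sketches. For one-sided error, they also do not cover queries with unbounded weights, although the mean squared error bound has no such restriction. We have not evaluated the sketches experimentally.
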